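# On the exact contraction constant for the global convergence of an efficient third-order iterative process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the constant of a contraction must be for the third-order iterative process of Ezquerro and Hernández, with parameter $p\in(0,1]$, to converge from every starting point. The threshold $q^*(p)$ is a root of an explicit algebraic equation. If $H$ is a continuously differentiable contraction of a Banach space with constant $q<q^*(p)$, the process applied to $x-H(x)=0$ converges globally, with no Lipschitz condition on $H'$. For every $q\in(q^*(p),1)$, we construct a smooth contraction with constant $q$, in a finite-dimensional space with the max-norm, for which an open set of starting points falls into a cycle. We have $q^*(1)=1/3$, and $p/(2+3p)<q^*(p)<p/(2+p)$ for $p<1$. On the real line, the threshold is $p/(2+p)$.

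*MSC:* 47H10, 65H10, 65J15

*Keywords:* Third-order iterative process; Global convergence; Contraction; Recurrence relations; Optimal constant

## 1. Introduction

Many nonlinear equations $F(x)=0$ in a Banach space $X$ come in the form $F=I-H$. For them, the model of a global convergence result is the contraction principle:

> If $H:X\to X$ is a contraction with constant $q<1$, then $H$ has exactly one fixed point $x^*$, and the successive approximations tend to $x^*$ wherever they start.

This convergence is in general only linear, so one would like a similar result for a faster method. That is the aim of Ezquerro, Hernández-Verón and Magreñán in [1], who study the iterative process

$$
\begin{cases}
y_n=x_n-[F'(x_n)]^{-1}F(x_n),\\
z_n=x_n+p\,(y_n-x_n),\qquad p\in(0,1],\\
x_{n+1}=y_n-\dfrac1{p^2}[F'(x_n)]^{-1}\big((p-1)F(x_n)+F(z_n)\big),\qquad n\ge0.
\end{cases}\tag{1}
$$

It was introduced in [2] as a variant of Chebyshev's method without second derivatives, and it has order three for smooth operators.

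Following the technique of [3], they fix an auxiliary point $\widetilde x$ with $\|[F'(\widetilde x)]^{-1}\|\le\beta$ and prove convergence from every point of a ball $B(\widetilde x,R)$. One of their conditions is $\widetilde K\beta R<1$, where $\widetilde K$ is a center-Lipschitz constant of $F'$ at $\widetilde x$. It makes $I-[F'(\widetilde x)]^{-1}F$ contractive on the ball. The others involve a Lipschitz constant $K$ of $F'$ and force $K\beta R<0.7064\ldots$ Thus the domain of convergence is bounded for every non-affine operator, and it shrinks as $K$ grows. The contraction principle has neither restriction.

In this work we find how far the result of [1] can be taken towards the contraction principle. For each $p\in(0,1]$, we give a number $q^*(p)$ with two properties.

- If $q<q^*(p)$, then (1) converges from every starting point, for every continuously differentiable contraction with constant $q$ of any Banach space (Theorem 5).
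- If $q^*(p)<q<1$, then this fails for a $C^\infty$ contraction of some $\mathbb R^J$ with the max-norm, on an open set of starting points (Theorem 9).

We do not decide the case $q=q^*(p)$. It turns out that $q^*(p)\le1/3$ and that $q^*(p)\sim p/2$ as $p\to0$, so no positive contraction constant serves the whole family. For $p<1$, the number $q^*(p)$ is strictly smaller than the threshold for scalar equations (Theorem 12).

The closest earlier results that we know involve the constant $1/3$. A Newton step for $I-H$ multiplies the error by at most $2q/(1-q)$, which is less than one if $q<1/3$. Conditions of this type are given by Rall [4] for Stirling's method, and in [5] for a semismooth Newton method. The same estimate, applied twice, covers (1) with $p=1$, so the convergence statement for this value is essentially classical. For $p<1$ we know of no corresponding result.

To reach the exact constant, we estimate all the mutual distances between the points $x_n$ and $z_n$, and then construct an orbit on which these estimates are asymptotically attained. Recursive bounds of this kind come from the work of Baillon and Bruck [6] on averaged nonexpansive maps. Bravo and Cominetti [7] formulated them through optimal transport and proved them sharp by an extension argument in $\ell_\infty$. We borrow that strategy; see also [8] for optimal Halpern iterations for Lipschitz maps. Those iterations use only convex combinations. Process (1) also involves negative weights and the operators $H'(x_n)$, which the extremal orbit has to accommodate.

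Throughout the paper, Banach spaces are real, $B(x,R)$ denotes an open ball, and we write $\bar p=1-p$ and $m=\min\{p,\bar p\}$.

## 2. Convergence conditions

We apply (1) to $F=I-H$ under a single condition:

**(C)** $H:\Omega\subseteq X\to X$ is continuously differentiable on a non-empty open convex set $\Omega$, and $\|H'(x)\|\le q$ for all $x\in\Omega$, where $0<q<1$.

By the Banach lemma, $\|[F'(x)]^{-1}\|\le1/(1-q)$, so (1) is well-defined as long as $x_n,z_n\in\Omega$. We put

$$
M_n=H'(x_n),\quad d_n=y_n-x_n,\quad u_n=x_{n+1}-y_n,\quad \theta=\frac{2q}{1-q},\quad c=\frac\theta p-(1+p)q>0 .
$$

**Lemma 1.** *Under condition (C), a step of (1) is characterized by $z_n=x_n+pd_n$ and*

$$
y_n=H(x_n)+M_nd_n,\qquad (I-M_n)u_n=\frac{H(z_n)-H(x_n)-pM_nd_n}{p^2}.\tag{2}
$$

*Moreover, $\|u_n\|\le(\theta/p)\|d_n\|$ and*

$$
x_{n+1}=H(z_n)+\varepsilon_n,\qquad\text{with}\quad\|\varepsilon_n\|\le c\,\|d_n\|.\tag{3}
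$$

**Proof.** Substituting $F=I-H$ in (1) gives (2). The right-hand side of the second equality has norm at most $2q\|d_n\|/p$, which gives the bound for $u_n$. From (2),

$$
\varepsilon_n=(p^{-2}-1)\big(H(z_n)-H(x_n)\big)+M_n\Big(u_n-\frac{\bar p}{p}\,d_n\Big).
$$

Hence $\|\varepsilon_n\|\le\frac qp(1-p^2+\theta+\bar p)\|d_n\|=c\|d_n\|$, because $q(2+\theta)=\theta$. ■

Next, we define the threshold. From now on, the following numbers are considered only for $q\in(0,1/3]$. Let

$$
r=\frac{c+pq^2}{(1-q)(1+pq)},\qquad s=\bar p\,r+pq(1+r),\qquad e=r+s-p .
$$

The positive numbers $r$ and $s$ satisfy

$$
r=c+qs,\qquad s=\bar p\,c+pq+q(\bar p\,s+pr).\tag{4}
$$

Let $(\alpha,\rho,\gamma)\in[0,1]^3$ be the solution of

$$
\begin{aligned}
\alpha&=q\,(p+\bar p\gamma),\\
\rho&=q\,(\bar p\gamma+p\alpha\rho),\\
\gamma&=q\,\big(m+(\bar p-m)\gamma+(p-m)q\gamma+m\alpha\rho\big).
\end{aligned}\tag{5}
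$$

The right-hand side maps $[0,1]^3$ into $[0,q]^3$ and has Lipschitz constant at most $2q<1$ in the max-norm. So the solution exists, is unique, lies in $[0,q]^3$ and depends continuously on $q$. Eliminating $\rho$ and $\gamma$, we see that $\alpha$ is the smaller root of

$$
(pq+\omega)(1+\alpha^2)=(1+p^2q^2+2pq\omega)\,\alpha,\qquad \omega=\frac{m\bar p\,q^2}{1-(\bar p-m)q-(p-m)q^2}.
$$

Finally, we define

$$
\Phi(q)=q+c+q\,(r+s-\alpha e).\tag{6}
$$

**Lemma 2.** *The equation $\Phi(q)=1$ has a smallest root $q^*(p)$ in $(0,1/3]$, and $\Phi(q)<1$ for $0<q<q^*(p)$. In addition, $q^*(1)=1/3$ and*

$$
\frac p{2+3p}<q^*(p)<\frac p{2+p}\qquad\text{for }0<p<1 .
$$

**Proof.** Put $v=(1+q)r-(1-q)$. From the definitions and (4),

$$
e=2\bar p\,r+pv,\qquad \Phi(q)-1=v-q\alpha e=(1-pq\alpha)\,v-2\bar p\,q\alpha r.\tag{7}
$$

If $q\le p/(2+3p)$, then $\theta\le p/(1+p)$ and

$$
r\le\frac{\theta/p-q}{1-q}\le\frac\theta p\le\frac1{1+p}<\frac1{1+\theta}=\frac{1-q}{1+q}.
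$$

Thus $v<0$ and $\Phi(q)<1$. If $q=p/(2+p)$, then $\theta=p$ and

$$
r=\frac{2+p-p^2}{2+p+p^2},\qquad v=\frac{2p\bar p}{2+p+p^2},\qquad \Phi(q)-1=\frac{2p\bar p\,(1-\alpha)}{2+p+p^2}.
$$

The last number is positive for $p<1$, so continuity settles this case. For $p=1$, we have $v=(3q-1)/(1-q)^2$, and (7) gives $q^*(1)=1/3$. ■

## 3. Analysis of global convergence

In this section, we first obtain recurrence relations for the distances between the points generated by (1). We then deduce that the corrections $d_n$ tend to zero geometrically.

### 3.1. Recurrence relations

For each integer $n$ we take two symbols $U_n$ and $V_n$, called the *labels of level $n$*. They stand for the points $\xi(U_n)=x_n$ and $\xi(V_n)=z_n$. By Lemma 1, for $n\ge1$,

$$
x_n=H(z_{n-1})+\varepsilon_{n-1},\qquad z_n=\bar pH(z_{n-1})+pH(x_n)+\big(\bar p\,\varepsilon_{n-1}+pM_nd_n\big).\tag{8}
$$

Accordingly, we say that $U_n$ has the *parent* $V_{n-1}$, with weight $1$, and that $V_n$ has the parents $V_{n-1}$ and $U_n$, with weights $\bar p$ and $p$. We set

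$$
|U_n|=r,\qquad|V_n|=s,\qquad c(U_n)=c,\qquad c(V_n)=\bar p\,c+pq .
$$

Let $E_1=e$ and $E_{k+1}=\rho E_k$. We define a symmetric function $\Delta$ on pairs of different labels by $\Delta(U_n,V_n)=e$ and, for $k\ge1$,

$$
\begin{aligned}
\Delta(U_{n+k},U_n)&=q\gamma E_k,&\qquad\Delta(U_{n+k},V_n)&=\alpha E_k,\\
\Delta(V_{n+k},U_n)&=\rho E_k,&\Delta(V_{n+k},V_n)&=\gamma E_k .
\end{aligned}\tag{9}
$$

The quantity with which we compare $\|\xi(a)-\xi(b)\|$ is

$$
D(a,b)=|a|+|b|-\Delta(a,b).
$$

Notice that $D(U_n,V_n)=p$ and $\Phi(q)=q+c+qD(U_n,V_{n-1})$.

Now let $a$ have level $n+k$ and let $b$ have level $n$, with $k\ge1$. We consider the pairs

$$
P_1=(V_{n+k-1},U_n),\quad P_2=(V_{n+k-1},V_{n-1}),\quad P_3=(U_{n+k},U_n),\quad P_4=(U_{n+k},V_{n-1}),
$$

and give them the weights $w_j$ of Table 1. In each row, the first components of the pairs receive exactly the weights of the parents of $a$, and the second components receive those of the parents of $b$.

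**Table 1.** Weights of the pairs $P_j$.

| $(a,b)$ | $w_1$ | $w_2$ | $w_3$ | $w_4$ |
|---|---|---|---|---|
| $(U_{n+k},U_n)$ | $0$ | $1$ | $0$ | $0$ |
| $(U_{n+k},V_n)$ | $p$ | $\bar p$ | $0$ | $0$ |
| $(V_{n+k},U_n)$ | $0$ | $\bar p$ | $0$ | $p$ |
| $(V_{n+k},V_n)$ | $m$ | $\bar p-m$ | $p-m$ | $m$ |

**Lemma 3.** *For labels $a$ and $b$ as above,*

$$
D(a,b)=c(a)+c(b)+q\sum_{j=1}^4w_jD(P_j).\tag{10}
$$

**Proof.** By (4), $|a|$ equals $c(a)$ plus $q$ times the weighted mean of $|\cdot|$ over the parents of $a$, and the same holds for $b$. So it suffices to see that $\Delta(a,b)=q\sum_jw_j\Delta(P_j)$. From the definition of $\Delta$,

$$
\big(\Delta(P_1),\Delta(P_2),\Delta(P_3),\Delta(P_4)\big)=E_k\,(1,\ \gamma,\ q\gamma,\ \alpha\rho).\tag{11}
$$

The required equality is then immediate for the first row of Table 1. For the other three rows, it is system (5). ■

**Lemma 4.** *Assume (C) with $q\le1/3$, and let $C_0=6+|e|$. If $N\ge1$, and $x_n,z_n\in\Omega$ and $\|d_n\|\le S$ for $0\le n\le N$, then*

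$$
\|d_N\|\le\big(\Phi(q)+C_0\,q^N\big)S .
$$

**Proof.** We first prove that

$$
\|\xi(a)-\xi(b)\|\le\big(D(a,b)+C_0\,q^n\big)S\tag{12}
$$

for any two different labels with levels in $\{0,\dots,N\}$, where $n$ is the smaller level. If the levels coincide, (12) follows from $\|z_n-x_n\|\le pS$.

Suppose that $n=0$. We have $\|F(x_i)\|\le(1+q)S$, and so

$$
\|x_i-x_j\|\le\frac{\|F(x_i)-F(x_j)\|}{1-q}\le4S .
$$

Hence $\|\xi(a)-\xi(b)\|\le6S$, and (12) holds because $D(a,b)\ge-|e|$.

For the remaining pairs, we give $U_i$ the position $2i$ and $V_i$ the position $2i+1$, and use induction on the sum of the positions. Each pair $P_j=(a_j,b_j)$ with $w_j>0$ has a smaller sum than $(a,b)$, and its smaller level is at least $n-1$. By (8),

$$
\Big\|\xi(a)-\xi(b)-\sum_jw_j\big(H(\xi(a_j))-H(\xi(b_j))\big)\Big\|\le\big(c(a)+c(b)\big)S .
$$

Therefore

$$
\|\xi(a)-\xi(b)\|\le\Big(c(a)+c(b)+q\sum_jw_j\big(D(P_j)+C_0q^{n-1}\big)\Big)S,
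$$

which is (12), by Lemma 3.

Finally, (2) and (3) give

$$
d_N=H(x_N)-H(z_{N-1})+M_Nd_N-\varepsilon_{N-1}.\tag{13}
$$

We apply (12) to $(U_N,V_{N-1})$ and obtain $\|d_N\|\le\big(qD(U_N,V_{N-1})+C_0q^N+q+c\big)S$, as required. ■

### 3.2. Global convergence

**Theorem 5.** *Let $p\in(0,1]$ and assume (C) with $q<q^*(p)$. There are $C>0$ and $\lambda\in(0,1)$, depending only on $p$ and $q$, with the following properties.*

*(a) If all the points $x_n,z_n$ of (1) lie in $\Omega$, then $\|d_n\|\le C\lambda^n\|d_0\|$, the sequence $\{x_n\}$ converges and $F(x_n)\to0$.*

*(b) If $\Omega=X$, then (1) is well-defined for every $x_0\in X$, and*

$$
\|x_n-x^*\|\le4C\lambda^n\|x_0-x^*\|,\qquad n\ge0,
$$

*where $x^*$ is the fixed point of $H$.*

**Proof.** Since $\Phi(q)<1$, we can choose $N\ge1$ with $\lambda_0=\Phi(q)+C_0q^N<1$. For $n\ge N$, Lemma 4 applied to the process started at $x_{n-N}$ gives $\|d_n\|\le\lambda_0\max_{n-N\le j\le n}\|d_j\|$. As $\lambda_0<1$, the index $j=n$ can be omitted from the maximum. By induction,

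$$
\|d_n\|\le\lambda_0^{\lfloor n/N\rfloor}\max_{0\le j<N}\|d_j\| .
$$

From (13) and $x_{j+1}-z_j=\bar p\,d_j+u_j$, we also have

$$
(1-q)\|d_{j+1}\|\le\big(q\bar p+q\theta/p+c\big)\|d_j\| .
$$

So the last maximum is at most $\|d_0\|$ times a constant depending only on $p$ and $q$. This proves the estimate in (a), with $\lambda=\lambda_0^{1/N}$. The rest of (a) follows from $\|x_{n+1}-x_n\|\le(1+\theta/p)\|d_n\|$ and $\|F(x_n)\|\le(1+q)\|d_n\|$.

If $\Omega=X$, both $\|d_n\|$ and $\|x_n-x^*\|$ lie between $\|F(x_n)\|/(1+q)$ and $\|F(x_n)\|/(1-q)$. Each is therefore at most twice the other, and (b) follows from (a). ■

## 4. Optimality of the constant

We now construct periodic orbits for which the previous estimates are almost equalities. Until the end of the proof of Theorem 9, we take $q=q^*(p)$, so that $\Phi(q)=1$.

**Lemma 6.** *We have $0\le\rho\le\gamma\le\alpha\le1/3$, $e\ge0$, and $2|a|-e\ge\alpha e$ for every label $a$.*

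**Proof.** By (5), $\rho(1-pq\alpha)=q\bar p\gamma$, so $\rho\le\gamma$. Then

$$
\alpha-\gamma=q\big((p-m)(1-q\gamma)+m(\gamma-\alpha\rho)\big)\ge0 .
$$

We already know that $\alpha\le q\le1/3$. Also $\alpha\le pq+q\alpha$, and so $\alpha\le\frac32pq$.

By (7), $v=q\alpha e$ and $e(1-pq\alpha)=2\bar p\,r$. Hence $0\le e\le2r$ and $\alpha e\le3pqr$. The equality $v=q\alpha e$ also gives $1-r=q(1+r-\alpha e)\ge q$, so $r\le1$. Consequently,

$$
\begin{aligned}
2r-e&=p(1-q)(1+r)\ge4pqr\ge\alpha e,\\
2s-e&=p(1-r)+pq(1+r)\ge pq(2+r)\ge3pqr\ge\alpha e. \qquad ■
\end{aligned}
$$

Fix an integer $L\ge2$, put $N=2L+1$, and take the levels modulo $N$. Two different levels can be written in exactly one way as $n+k$ and $n$ with $1\le k\le L$. With this convention, we define $\Delta$ and $D$ as before. By Lemma 6, for labels of different levels,

$$
0\le\Delta(a,b)\le\alpha e\le\min\{r,s\}.\tag{14}
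$$

In particular, $D(a,b)\ge D_0=\min\{p,r,s\}>0$ for all $a\ne b$.

Formula (11) remains true, except that $\Delta(P_4)=\rho E_L$ when $k=L$. So, instead of (10), we have in all cases

$$
c(a)+c(b)+q\sum_jw_jD(P_j)\ge D(a,b)-E_L .\tag{15}
$$

We call a real function $g$ on the $2N$ labels *admissible* if $|g(a)-g(b)|\le D(a,b)$ for all $a\ne b$. Such functions will be the coordinates of our example.

**Lemma 7.** *Choose some levels. On each of them, call one label upper and the other lower, and assign to the two labels non-negative numbers $t(\cdot)$ with sum $e$. Define $g(a)=|a|-t(a)$ for upper labels, $g(b)=t(b)-|b|$ for lower labels, and $g=0$ on the other levels. Suppose that*

$$
t(a)+t(b)\ge\Delta(a,b)\tag{16}
$$

*whenever $a$ is upper, $b$ is lower and their levels differ. Then $g$ is admissible. Equality in (16) gives $g(a)-g(b)=D(a,b)$, and on each chosen level the upper value of $g$ exceeds the lower one by $p$.*

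**Proof.** The last sentence follows from the definitions, and it settles admissibility within a level. For labels of different levels, $g(a)-g(b)\le D(a,b)$ means that

$$
\big(|a|-g(a)\big)+\big(|b|+g(b)\big)\ge\Delta(a,b).
$$

The first term equals $t(a)\ge0$ if $a$ is upper. It is at least $2|a|-e\ge\alpha e$ if $a$ is lower, and it equals $|a|\ge\alpha e$ otherwise. In the same way, the second term equals $t(b)\ge0$ if $b$ is lower, and is at least $\alpha e$ otherwise. By (14), the only case left is the one assumed in (16). ■

We also need to pass from finitely many data to a smooth operator.

**Lemma 8.** *Consider $\mathbb R^J$ with the max-norm, finitely many different points $\xi_i$, vectors $h_i$ and matrices $A_i$. Suppose that $\|h_i-h_j\|\le q_1\|\xi_i-\xi_j\|$ and $\|A_i\|\le q_1$ for all $i,j$. Then, for every $q_2>q_1$, there is a compactly supported $C^\infty$ map $H:\mathbb R^J\to\mathbb R^J$ with $\|H'\|\le q_2$ everywhere and $H(x)=h_i+A_i(x-\xi_i)$ near each $\xi_i$.*

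**Proof.** Define a map by these affine formulas on the balls $B(\xi_i,\delta)$, and by zero for $\|x\|\ge T$. If $\delta$ is small and $T$ is large, it is $q_2$-Lipschitz. By McShane's theorem [9], a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. We extend each coordinate in this way and obtain a $q_2$-Lipschitz map for the max-norm.

Finally, we convolve with an even, non-negative $C^\infty$ function of integral one supported in $B(0,\delta/2)$. This preserves the Lipschitz bound, and it preserves the affine formulas on the balls $B(\xi_i,\delta/2)$. ■

**Theorem 9.** *Let $p\in(0,1]$ and $q^*(p)<\widehat q<1$. There are a dimension $J$ and a compactly supported $C^\infty$ map $H:\mathbb R^J\to\mathbb R^J$, with $\|H'\|\le\widehat q$ in the max-norm, such that (1) has a non-constant periodic orbit for $F=I-H$. Every starting point in a neighborhood of this orbit is sent onto it in one step.*

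**Proof.** *Step 1: the coordinates.* For each level $n$ and each $k\in\{1,\dots,L\}$, we declare $V_{n+k-1}$ and $U_{n+k}$ upper, and $U_n$ and $V_{n-1}$ lower. To these four labels, in this order, we assign one of the following two lists of values of $t$:

$$
\big(\gamma E_k,\ \Delta(P_4),\ (1-\gamma)E_k,\ 0\big),\qquad\big((1-q\gamma)E_k,\ 0,\ q\gamma E_k,\ \Delta(P_4)\big).
$$

For $k=1$, the first and third labels share a level, and their values add up to $e$, as required. In every other case, the second label of a chosen level receives the complementary value, which is at least $(1-\rho)e\ge\alpha e$. By (14), condition (16) therefore has to be checked only for $P_1,\dots,P_4$.

With the first list, equality holds for $P_1,P_2,P_4$. With the second, it holds for $P_1,P_3,P_4$. The remaining inequality follows in both cases from $(1+q)\gamma\le1$. Lemma 7 gives two admissible functions, $g'_{n,k}$ and $g''_{n,k}$.

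For each $n$, we also declare $U_n$ upper with $t=0$, and $V_{n-1}$ lower with $t=\alpha e$. The complementary values are at least $\alpha e$, so Lemma 7 gives an admissible function $g_n$, and

$$
g_n(U_n)-g_n(V_{n-1})=r+s-\alpha e .
$$

We index the coordinates of $\mathbb R^J$ by this list of $J=2NL+N=N^2$ functions.

*Step 2: the orbit.* For each label $a$, let $h(a)$ be the vector whose coordinate $g$ is $q\,g(a)$. Admissibility gives

$$
\|h(a)-h(b)\|\le qD(a,b).\tag{17}
$$

Put $f_n=\big(h(U_n)-h(V_n)\big)/p$, so that $\|f_n\|\le q$. The coordinate $g$ of $f_n$ is $q$ if $U_n$ is upper for $g$, and $-q$ if $V_n$ is upper for $g$. With indices modulo $N$, we define

$$
x_{n+1}=h(V_n)-\frac cq\,f_n,\qquad y_n=h(U_n)+f_n,\qquad z_n=\bar p\,x_n+p\,y_n,\tag{18}
$$

and we use the notation $d_n$, $u_n$, $\xi(a)$ for these points. Then

$$
d_n=h(U_n)-h(V_{n-1})+f_n+\frac cq\,f_{n-1},\qquad u_n=-\Big(1+p+\frac cq\Big)f_n=-\frac\theta{pq}\,f_n .
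$$

Let $\ell_n$ be the coordinate functional corresponding to $g_n$. We have $\ell_n(f_n)=\ell_n(f_{n-1})=q$, and so

$$
\ell_n(d_n)=q(r+s-\alpha e)+q+c=\Phi(q)=1 .
$$

We define $M_nx=\ell_n(x)f_n$. Then $\|M_n\|\le q$, $M_nd_n=f_n$ and $M_nf_n=qf_n$. It follows that

$$
y_n=h(U_n)+M_nd_n,\qquad(I-M_n)u_n=-\frac2p\,f_n=\frac{h(V_n)-h(U_n)-pM_nd_n}{p^2}.\tag{19}
$$

These are the equations (2) for any operator with $H(\xi(a))=h(a)$ and $H'(x_n)=M_n$.

*Step 3: the distances.* We claim that

$$
\|\xi(a)-\xi(b)\|\ge D(a,b)-E_L\qquad\text{for all }a\ne b.\tag{20}
$$

Within a level, $\|z_n-x_n\|\ge p\,\ell_n(d_n)=p$. Now let $a$ and $b$ have levels $n+k$ and $n$, with $1\le k\le L$. We take $g=g'_{n,k}$ if $w_3=0$. Otherwise $w_2=0$, and we take $g=g''_{n,k}$. In both cases, $g(a_j)-g(b_j)=D(P_j)$ for every pair $P_j=(a_j,b_j)$ of positive weight.

The coordinates $g$ of $f_{n+k-1}$, $f_{n+k}$, $f_{n-1}$ and $f_n$ are $-q$, $q$, $q$ and $-q$, respectively. By (18), the coordinate $g$ of $\xi(a)-\xi(b)$ is therefore

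$$
c(a)+c(b)+q\sum_jw_jD(P_j),
$$

and (20) follows from (15).

*Step 4: the operator.* Since $E_L\to0$ and $D_0$ does not depend on $L$, we can choose $L$ so that $E_L<D_0$ and

$$
q_1=\frac q{1-E_L/D_0}<\widehat q .
$$

By (17) and (20), the $2N$ points $\xi(a)$ are different and $\|h(a)-h(b)\|\le q_1\|\xi(a)-\xi(b)\|$. We apply Lemma 8 with $q_2=\widehat q$, prescribing the value $h(a)$ at $\xi(a)$ and the matrix $M_n$ at both $x_n$ and $z_n$. By (19) and Lemma 1, $\{x_n\}$ is an orbit of (1) of period $N$.

Finally, let $x$ be close to $x_n$. As $F$ is affine near $x_n$, the Newton point of $x$ is still $y_n$, and $z=\bar p\,x+p\,y_n$ is close to $z_n$. The vector $H(z)-H(x)-M_n(z-x)$ does not depend on $x$, because $H$ has derivative $M_n$ near both points. By (2), the next iterate is exactly $x_{n+1}$. ■

The example can be placed in $C[0,1]$. Let $P:C[0,1]\to\mathbb R^J$ be evaluation at $J$ equally spaced nodes, including the endpoints, and let $Q$ be piecewise linear interpolation. Both operators have norm one and $PQ=I$. So $QHP$ is a contraction with constant $\widehat q$, and $\{Qx_n\}$ is a periodic orbit for it. Thus $q^*(p)$ is also the exact threshold in the single space $C[0,1]$.

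The proof of Theorem 5 uses only $q\le1/3$ and $\Phi(q)<1$. By Theorem 9, it follows that, for $q\in(0,1/3]$, we have $\Phi(q)<1$ if and only if $q<q^*(p)$. Hence $q^*(p)$ is located by the sign of $\Phi-1$. Table 2 gives its values for the parameters tested in [1].

**Table 2.** Thresholds, rounded to four decimal places.

| $p$ | $0.25$ | $0.5$ | $0.75$ | $1$ |
|---|---|---|---|---|
| $q^*(p)$ | $0.0992$ | $0.1810$ | $0.2596$ | $0.3333$ |
| $p/(2+p)$ | $0.1111$ | $0.2000$ | $0.2727$ | $0.3333$ |

**Example 10.** Consider in $C[0,1]$ the Hammerstein equation

$$
x(t)=1+\mu\int_0^1G(t,\tau)\sin x(\tau)\,d\tau,\qquad G(t,\tau)=\min\{t,\tau\}-t\tau,\qquad\mu\ne0 .
$$

Since $\int_0^1G(t,\tau)\,d\tau\le1/8$, condition (C) holds on the whole space with $q=|\mu|/8$. By Theorem 5, process (1) converges from every continuous starting function if $|\mu|<8q^*(p)$. For instance, $|\mu|\le1.44$ suffices for $p=0.5$, and $|\mu|\le2.07$ suffices for $p=0.75$. For any auxiliary point, Theorem 3 of [1] gives at most a ball of finite radius.

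## 5. Particular cases

First, we return to the setting of auxiliary points. The next result shows that the constant $K$ is not needed to prove the convergence of an orbit that stays in the ball, provided that the bound $1$ in the condition $\widetilde K\beta R<1$ of [1] is lowered to $q^*(p)$.

**Theorem 11.** *Let $p\in(0,1]$. Let $F:\Omega\subseteq X\to Y$ be a continuously differentiable operator between Banach spaces, with $\Omega$ open and $\overline{B(\widetilde x,R)}\subset\Omega$. Assume that $\widetilde\Gamma=[F'(\widetilde x)]^{-1}$ exists, $\|\widetilde\Gamma\|\le\beta$, and $\|F'(x)-F'(\widetilde x)\|\le\widetilde K\|x-\widetilde x\|$ on $\Omega$. If $\widetilde K\beta R<q^*(p)$, then every orbit of (1) whose points $x_n,z_n$ stay in $B(\widetilde x,R)$ converges to a solution of $F(x)=0$.*

*The number $q^*(p)$ cannot be increased, even if $F'$ is Lipschitz continuous and $I-\widetilde\Gamma F$ maps the ball into itself.*

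**Proof.** Process (1) is the same for $F$ and for $\widetilde\Gamma F$. The operator $H=I-\widetilde\Gamma F$ satisfies $\|H'\|\le\widetilde K\beta R$ on the ball, so the first statement follows from Theorem 5(a).

For the second, take $\widehat q\in(q^*(p),1)$, the map $H$ of Theorem 9, and $F=I-H$. Then $F'$ is Lipschitz continuous. Let $B(0,T)$ contain the support of $H$, its range and the points $x_n,y_n,z_n$ of the cycle. Choose $\widetilde x$ with $\|\widetilde x\|=S>T$, and put $R=S+T$. The ball $B(\widetilde x,R)$ contains the cycle and is mapped into itself by $H$. We can take $\beta=1$ and $\widetilde K=\widehat q/(S-T)$, so that $\widetilde K\beta R\to\widehat q$ as $S\to\infty$. ■

Second, we consider scalar equations. By Lemma 2, their threshold is strictly larger than $q^*(p)$ when $p<1$.

**Theorem 12.** *Let $p\in(0,1]$ and $X=\Omega=\mathbb R$. If (C) holds with $q<p/(2+p)$, then (1) converges to $x^*$ from every starting point. If $p/(2+p)<q<1$, there is a $C^\infty$ function satisfying (C) for which (1) has a fixed point that is not a solution and that attracts an interval.*

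**Proof.** Let $q<p/(2+p)$, that is, $\theta<p$. We may assume that $x^*=0$ and $x_n\ne0$. Write $H(x_n)=ax_n$, $M=H'(x_n)$ and $H(z_n)-H(x_n)=\sigma(z_n-x_n)$, where $a,M,\sigma\in[-q,q]$. By (2),

$$
x_{n+1}=(1-T)\,x_n,\qquad T=\frac{1-a}{1-M}\Big(1+\frac{\sigma-M}{p(1-M)}\Big).
$$

We have $T\ge(1-\theta/p)/(1+\theta)>0$. For an upper bound, put $\tau=(q-M)/(p(1-M))$. Then

$$
0\le\tau\le\frac\theta{p(1+\theta)}\le\frac1{1+p},
$$

and

$$
T\le(1+\theta)(1-p\tau)(1+\tau)\le(1+\theta)(1+\bar p\,\tau)\le\frac{2(1+\theta)}{1+p}<2 .
$$

So $|1-T|$ is bounded by a constant less than one, and $x_n\to0$.

For the second statement, let $q_1=p/(2+p)$ and $z=1-p(1+p)$. We apply Lemma 8 at the points $1$ and $z$, with values $-q_1$ and $-q_1z$, and with slope $q_1$ at both. For $x_0=1$, we obtain $z_0=z$ and $T=0$. Hence $x_1=1$, although $F(1)=1+q_1\ne0$. As in Step 4 of the proof of Theorem 9, all nearby points are sent to $1$. ■

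Third, the restriction $p\le1$ keeps $z_n$ between $x_n$ and $y_n$, which is unnecessary when $\Omega=X$. Without it, the bound $1/3$ can be exceeded at the same cost per step.

**Theorem 13.** *If (C) holds with $\Omega=X$ and $q\le0.35$, then the iteration defined by (1) with $p=2$ satisfies $\|x_{n+1}-x^*\|\le0.98\,\|x_n-x^*\|$ for every $x_0\in X$ and every $n\ge0$.*

**Proof.** We may assume that $q=0.35$ and $x^*=0$. The equalities (2) remain valid. They give $y_n=(I-M_n)^{-1}(H(x_n)-M_nx_n)$, so $\|y_n\|\le\theta\|x_n\|$ and $\|z_n\|\le(1+2\theta)\|x_n\|$. Expanding the inverse in powers of $M_n$, we obtain

$$
x_{n+1}=\frac14\sum_{k\ge0}M_n^kH(z_n)+\sum_{k\ge0}\Big(\frac34-\frac k2\Big)M_n^kH(x_n)+\sum_{k\ge1}\Big(\frac k2-1\Big)M_n^kx_n .
$$

The norms of the three terms are at most $\|x_n\|$ times

$$
\frac{q(1+2\theta)}{4(1-q)}<0.425,\qquad\frac q4\Big(3+q+\frac{q^2(1+q)}{(1-q)^2}\Big)<0.328,\qquad\frac q2+\frac{q^3}{2(1-q)^2}<0.226,
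$$

respectively, and these numbers add up to less than $0.98$. ■

## 6. Conclusions

For each $p\in(0,1]$, we have found the threshold $q^*(p)$ below which process (1) converges globally for all continuously differentiable contractions of all Banach spaces. Below it, neither a bounded domain of starting points nor a Lipschitz condition on the derivative is needed. Above it, the process can cycle from an open set of starting points, even for smooth finite-dimensional systems on which the successive approximations always converge.

The same number is the best bound on $\widetilde K\beta R$ that ensures, by itself, the convergence of the orbits that stay in a ball around an auxiliary point. Among the parameters $p\in(0,1]$, only $p=1$ has threshold $1/3$, while the choice $p=2$ covers $q\le0.35$. The behavior at $q=q^*(p)$, the threshold in Hilbert spaces for $p<1$, and the exact threshold for $p>1$ are not determined here.
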